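# Which Uncertainty Sets Are Tractable? Approximate Worst-case Linear Optimization under Non-uniform ETH, and NP-hardness of Systemic Risk with Two Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case linear optimization (WCLO) when the uncertainty set is fixed and the linear program is the input. For a suitably normalized rational polytope $U$, let $N(U,\epsilon)$ be the least number of scenarios in $U$ whose convex hull contains $(1-\epsilon)U$. We give a randomized reduction from satisfiability on $\log_2N(U,\epsilon)-3$ variables to approximate WCLO over $U$. Up to polynomial factors, the accuracy needed is $\epsilon$ if $U$ is given by inequalities, and $\epsilon^3$ if it is given by an extended formulation.

Under a non-uniform exponential time hypothesis (ETH), this classifies all families of uncertainty polytopes. With free preprocessing of the polytope, WCLO has a fully polynomial approximation scheme exactly when $N(U,\epsilon)$ is polynomial in $1/\epsilon$ and the size of $U$.

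We then consider the worst-case systemic risk of Eisenberg–Noe networks. We prove that it is NP-hard over every fixed rational semialgebraic convex body that is not a polytope. In particular, it is NP-hard for acyclic networks with two risky assets, no short positions and a Euclidean disc of shocks.

*Key words:* worst-case linear optimization; uncertainty sets; approximation schemes; systemic risk; computational complexity.

## 1. Introduction

Linear optimization (LO) problems with an uncertain right-hand side are often evaluated at their worst case. This is the central subproblem of adjustable robust optimization (cf. Ben-Tal et al. (2004)). It is also the problem of stress testing a financial network (cf. Eisenberg and Noe (2001), Peng and Zhu (2015)). In both settings the modeler chooses an uncertainty set, and would like to know which choices lead to a tractable problem.

For a fixed compact convex set $U\subset\mathbb R^r$, we study

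$$(\mathrm{WCLO}(U))\qquad \max_{u\in U}\varphi(u),\qquad \varphi(u):=\min\{c^Tx: Ax\le Qu+b_0,\ x\ge0\}.$$

The input is $(A,c,Q,b_0)$, and $\varphi$ is assumed finite on $U$. Luo et al. (2021) treated the $\ell_p$-balls. They proved NP-hardness for $p>1$ when $r$ grows, and solved the case $p=1$ by enumerating its $2r$ extreme scenarios. For $p=2$ they gave a branch-and-bound method that solves a pseudo-polynomial number of subproblems for fixed $r$, and tested it on systemic risk with few risk factors. This leaves two questions. Is any uncertainty set tractable for a reason other than having few scenarios? And is the financial application itself hard when there are few factors?

Our first goal is to answer the first question for all rational polytopes, including those given by extended formulations. Allow free preprocessing of the polytope. Under non-uniform ETH, we show that a fully polynomial approximation scheme (FPTAS) exists only when enumerating a fixed list of scenarios is already one, and likewise for exact polynomial algorithms (Theorem 2). Under the strong form of the hypothesis, even the exponent of enumeration cannot be improved (Theorem 3). For approximate solution, this last bound requires a polynomially finer accuracy. Both results come from one unconditional reduction (Theorem 1).

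Our second goal is the financial application. For a fixed rational semialgebraic convex body, worst-case systemic risk is NP-hard unless the body is a polytope (Theorem 4). Thus one risk factor is easy and two are hard. For simple polytopes and 0/1 polytopes, the exact-solution parts of Theorems 2 and 3 hold already for acyclic networks (Theorem 5).

Earlier hardness results use particular uncertainty sets, such as budget sets (Feige et al. (2007)) and norm balls (Peng and Zhu (2015), Knauer et al. (2015)), or make the set part of the input (Poss et al. (2026)). The closest classification we know is that of Leclère (2026): affine decision rules are exact for all recourse problems only when the uncertainty set is a simplex. That result concerns one exact method, while ours concerns all algorithms and includes approximation. The form of our question follows Grohe's (2007) classification of constraint satisfaction problems.

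For financial networks, the hardness results of Hemenway and Khanna (2016) and Papp and Wattenhofer (2021) need a growing number of shocks. Calafiore et al. (2026) bound worst-case losses by evaluating vertices of polyhedral cells. Over general polytopes, nonconvex quadratic optimization is NP-hard at fixed rank (Pardalos and Vavasis (1991), Matsui (1996)). We borrow from that work the idea of placing exponentially many candidates on a parabola. The new difficulty is that losses in a network propagate only with nonnegative weights.

Our reduction also uses disjunctive formulations (Balas (1998)), pairwise independent hashing (Carter and Wegman (1979)), and the simulation of Boolean computation by LO on 0/1 inputs (cf. Avis et al. (2019)). Its main new step is to extract such inputs stably from an arbitrary polytope, in numbers matching its scenario count.

Section 2 introduces the scenario count and a geometric lemma. Section 3 shows how linear constraints can read a scenario. Section 4 gives the reduction and the classification, and Section 5 treats systemic risk. Section 6 concludes. All proofs are in the supplement that follows it.

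## 2. The WCLO Model over a Fixed Polytope

In this section, we describe scenario enumeration and identify the vertices used in our reduction. The polytope $U$ is given either by inequalities $Eu\le\xi$, or by an extended formulation $U=\{u:\exists u',\ Eu+E'u'\le\xi\}$. We set $\alpha=1$ in the first case and $\alpha=3$ in the second. Sections 2–4 use the following normalization.

**Assumption 1.** *We have $[-1,1]^r\subseteq U\subseteq[-L,L]^r$, where the integer $L\ge2$ also bounds the encoding length of the description of $U$.*

Every rational polytope of positive dimension can be put in this form, with $L$ polynomial in its original size, by an affine change of coordinates (cf. Grötschel et al. (1988), Section 4.6). Such a change is absorbed by $Q$ and $b_0$.

### 2.1. The Scenario Count

Write $\varphi^*(S)=\max_{u\in S}\varphi(u)$. To *solve the problem within $\epsilon$* means to return a number in
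$$[\varphi^*((1-\epsilon)U),\ \varphi^*(U)].$$
When $b_0=0$, this is relative error $\epsilon$. Define
$$N(U,\epsilon):=\min\{|V|: V\subseteq U,\ (1-\epsilon)U\subseteq\operatorname{conv}V\}.$$
Thus $N(U,0)$ is the number of vertices, which is at most $2^L$. These sets $V$ are a variant of the $\epsilon$-kernels of Agarwal et al. (2004).

**Proposition 1.** *(i) The problem can be solved within $\epsilon$ by evaluating $\varphi$ on a list of at most $(r+1)N(U,\epsilon)$ vertices that depends only on $U$ and $\epsilon$.*

*(ii) There is $\epsilon_0=2^{-\mathrm{poly}(L)}\le1/2$ such that $N(U,\epsilon)=N(U,0)$ for $\epsilon\le\epsilon_0$.*

### 2.2. Sharp Vertices

Let $Y=\{y:\max_{u\in U}y^Tu=1\}$. By separation, $(1-\epsilon)U\subseteq\operatorname{conv}V$ holds for a finite set $V$ exactly when every $y\in Y$ has some $v\in V$ with $y^Tv\ge1-\epsilon$.

Fix $0<\epsilon\le1/2$ and a differentiable, strictly concave function $F$ on a neighborhood of $U$. Let $K>0$ satisfy
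$$\max_UF-\min_UF\le K,\qquad -\nabla F(u)^Tu\le 2K/\epsilon\quad(u\in U).\tag{1}$$
Put $D(u,v)=F(v)+\nabla F(v)^T(u-v)-F(u)\ge0$. We call a vertex $v$ *sharp* if, for all $\theta\in[0,1]$, every convex combination $(1-\theta)v=\sum_tp_tu^t$ of points of $U$ satisfies
$$\sum_tp_tD(u^t,v)\le3K\theta/\epsilon.\tag{2}$$

**Lemma 1.** *For every $y\in Y$ there is a sharp vertex $v$ with $y^Tv\ge1-\epsilon$.*

## 3. Reading a Scenario by Linear Constraints

In this section, we attach discrete labels to scenarios so that a linear system must report nearly the correct label near many sharp vertices.

Let $\Delta$ be the probability simplex on $\{0,\dots,B-1\}$. A *label* is a vector $\ell\in\{0,\dots,B-1\}^J$. We call its coordinates *tests*, and write $e_\ell$ for the corresponding vertex of $\Delta^J$.

A *reader* is a polytope $R\subseteq U\times\Delta^J$, given by an extended formulation, such that every $u\in U$ has a label $\ell$ with $(u,e_\ell)\in R$. A vertex $v$ of $U$ is *$\Gamma$-stable with label $\ell$* if
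$$((1-\theta)v,p)\in R,\quad\theta\in[0,1]\quad\Longrightarrow\quad\sum_{i=1}^J(1-p_{i,\ell_i})\le\Gamma\theta.\tag{3}$$

Given polyhedral cells $C_t$ of a polytope, we say that $x$ *splits over the cells with weights $p$* if $x=\sum_{t:p_t>0}p_tx^t$ for some $x^t\in C_t$. By Balas (1998), this is a linear system in $(x,p)$ and auxiliary variables. It is obtained by multiplying the right-hand side of the $t$-th cell's system by $p_t$.

Throughout this section, $\epsilon\le1/2$ is a power of $1/2$.

### 3.1. Polytopes Given by Inequalities

Write $U=\{u:a_i^Tu\le1,\ i=1,\dots,m\}$. The shifted slacks $\sigma_i(u)=1+\epsilon-a_i^Tu$ lie in $[\epsilon,L+2]$. Our label records only their orders of magnitude.

Let $\gamma=1/(16m)$ and consider the grid $\epsilon(1+\gamma)^j$, $j\in\mathbb Z$. Choose a residue modulo $8m$ uniformly at random. The grid points whose index has this residue are the *breakpoints*. They define $B=O(\log(L/\epsilon))$ consecutive closed intervals $I_t$ covering $[\epsilon,L+2]$.

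Let $R$ consist of all $(u,p)$ such that, for each $i$, the point $u$ splits over the cells $\{x\in U:\sigma_i(x)\in I_t\}$ with weights $p_i$.

**Proposition 2.** *The set $R$ is a reader constructible in time $\mathrm{poly}(L,\log(1/\epsilon))$. With probability at least $3/4$, at least $N(U,3\epsilon)/2$ vertices are $\Gamma$-stable with distinct labels, for an explicit $\Gamma\le\mathrm{poly}(L,\log(1/\epsilon))/\epsilon$.*

The proof takes $F=\sum_i\ln\sigma_i$, the concave penalty familiar from sparse recovery (cf. Candès et al. (2008)). Its range is only logarithmic in $1/\epsilon$, which is why no power of $\epsilon$ is lost.

### 3.2. Polytopes Given by Extended Formulations

Here the slacks are not functions of $u$, so we read digits of the coordinates. Set
$$q_0=2+\lceil\log_2(2L/\epsilon)\rceil,\qquad \mu=1/(16rq_0),\qquad B=8/\mu.$$
Let $q$ be the least integer with $B^{q-1}\ge2L/\epsilon$. Then $q\le q_0$ and $B^q\le2LB^2/\epsilon$. Choose $\omega$ uniformly among the multiples of $B^{-q}$ in $[0,1)$, and put
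$$z_j(u)=\frac1B\Big(\frac{u_j+L}{2L}+\omega\Big)\in[0,1).$$
The label consists of the first $q$ base-$B$ digits of each $z_j(u)$.

For test $(j,k)$, define on $U\times\Delta^{k-1}$ the affine function
$$T_{jk}(u,p_{j1},\dots,p_{j,k-1})=B^kz_j(u)-\sum_{i<k}B^{k-i}\sum_d d\,p_{ji,d}.$$
Let $R$ require, for every $(j,k)$, that $(u,p_{j1},\dots,p_{j,k-1})$ splits over the cells $\{d\le T_{jk}\le d+1\}$ with weights $p_{jk}$.

**Proposition 3.** *Proposition 2 holds for this set $R$ with $\Gamma\le\mathrm{poly}(L,\log(1/\epsilon))/\epsilon^3$.*

## 4. The Hardness of the WCLO Model over Every Polytope

In this section, we hash labels to truth assignments and let the LO problem evaluate a formula on them.

### 4.1. The Reduction

**Algorithm 1 (The Reduction).**

**Input:** $U$, a rational $\epsilon\in[0,1/2]$, and a formula $\Phi$ over $\wedge,\vee,\neg$ with $n$ variables and $s$ variable occurrences.

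**Step 1.** Let $\epsilon'$ be the largest power of $1/2$ not exceeding $\max\{\epsilon,\epsilon_0\}/3$. Build the reader $R$ of Section 3 for $\epsilon'$, and set $\kappa=1/(s\Gamma)$.

**Step 2.** Choose independent uniform vectors $h_{it}\in\{0,1\}^n$. Define $H(\ell)=\sum_ih_{i,\ell_i}\bmod2$.

**Step 3.** Build an acyclic decision diagram for $\Phi(H(\ell))$, with terminals ACCEPT and REJECT. Left-to-right evaluation of $\Phi$ gives a diagram with $s$ nodes, each querying a variable. Replace each node by a diagram that reads $\ell_1,\dots,\ell_J$ and remembers the required parity. A node reading test $i$ has one outgoing arc marked $(i,t)$ for each outcome $t$. Every path reads each test at most $s$ times.

**Step 4.** Output $\kappa$ and the LO problem
$$\varphi(u)=\min\{\lambda-\kappa f:\ \lambda\ge0,\ (u,p)\in\lambda R\},\tag{4}$$
where $f\ge0$ is the value of a flow from the source to REJECT, and arcs marked $(i,t)$ have capacity $p_{it}$.

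All constraints in (4) are linear and homogeneous, so it is a WCLO instance with $b_0=0$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under Assumption 1. Algorithm 1 runs in time polynomial in $L$ and its input length, and outputs an instance of size at most $(Ls)^C$. Moreover, $\kappa>0$ and $\kappa\ge\epsilon^\alpha/(Ls)^C$.*

*(i) If $\Phi$ is unsatisfiable, then $\varphi^*(U)\le1-\kappa$.*

*(ii) If $\Phi$ is satisfiable and $2^{n+3}\le N(U,\epsilon)$, then $\varphi^*(U)=1$ with probability at least $1/2$.*

Solving the instance within any $\delta<\kappa$ distinguishes the two outcomes.

### 4.2. The Classification

Let $(U_k)$ be any sequence of polytopes satisfying Assumption 1 with sizes $L_k$. To model preprocessing, we allow randomized algorithms with an arbitrary advice string that depends on $k$ and the accuracy. Its length counts toward the running time. Satisfiability algorithms likewise receive advice depending on the number $n$ of variables.

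We use the following forms of the hypotheses of Impagliazzo and Paturi (2001).

- **Non-uniform ETH.** For some $\tau>0$, every such algorithm for 3-SAT has worst-case time above $2^{\tau n}$ for all large $n$.
- **Non-uniform SETH.** For every $\tau<1$, the same holds for $j$-SAT for some $j$.

These are stronger than the usual uniform versions. We need them because the sequence $(U_k)$ may be sparse or uncomputable.

**Theorem 2.** *Assume non-uniform ETH, and allow preprocessing as above.*

*(i) $\mathrm{WCLO}(U_k)$ can be solved within every $\epsilon\in(0,1/2]$ in time polynomial in $L_k$, $1/\epsilon$ and the instance size if and only if $N(U_k,\epsilon)\le(L_k/\epsilon)^{O(1)}$.*

*(ii) It can be solved exactly in time polynomial in $L_k$ and the instance size if and only if $U_k$ has $L_k^{O(1)}$ vertices.*

**Theorem 3.** *Assume non-uniform SETH. Let $\epsilon_k\in[0,1/2]$ be rational, and suppose that $N_k=N(U_k,\epsilon_k)$ is not polynomially bounded in $L_k$. For every $\tau<1$ there is $C'$ such that no algorithm solves $\mathrm{WCLO}(U_k)$ within $\epsilon_k^\alpha/L_k^{C'}$, for all $k$, in time $N_k^\tau$ times a polynomial in $L_k$ and the instance size.*

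Both theorems carry over to two-stage robust LO with continuous variables and right-hand-side uncertainty. WCLO is the case without first-stage variables, and a scenario list gives a single LO problem with one recourse copy per scenario.

The two parts of Theorem 2 describe different classes. The polygon with vertices $(j,j^2)$, $0\le j<2^k$, has a compact extended formulation (Bogomolov et al. (2015)). It satisfies the condition in (i) but not the one in (ii).

## 5. Application to the Worst-Case Systemic Risk

In this section, we restrict the inner problem to the Eisenberg–Noe model. Bank $i$ owes $\Lambda_{ij}\ge0$ to bank $j$, and $\bar\Lambda_i=\sum_j\Lambda_{ij}$. The external assets are $b(u)=\hat b+Qu$, and $x_i$ is the fraction of its debt that bank $i$ pays. The problem studied by Luo et al. (2021) is
$$(\mathrm{WCSR}(U))\qquad\max_{u\in U}\ \min_{0\le x\le1}\Big\{\sum_i(1-x_i):\ \bar\Lambda_ix_i-\sum_j\Lambda_{ji}x_j\le b_i(u)\ \ \forall i\Big\}.$$
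In all our instances the inner problem is feasible for every $u\in U$.

### 5.1. Networks as Convex Circuits

A *convex circuit* is a sequence of gates
$$g_i(u)=\Big(h_i(u)+\sum_{j<i}w_{ij}g_j(u)\Big)_+,\qquad i=1,\dots,\nu,$$
where $h_i$ is affine, $w_{ij}\ge0$ and $(\cdot)_+=\max\{\cdot,0\}$. These are the input-convex networks of Amos et al. (2017). Das et al. (2026) prove hardness for shallow networks of this kind as the input dimension grows.

**Lemma 2.** *Let a rational convex circuit and rationals $\beta_i>0$ satisfy $\beta_ig_i\le1$ on $U$. In polynomial time one can build an acyclic network with one bank per gate and one sink. For each $u\in U$, its greatest feasible payment vector has $1-x_i=\beta_ig_i(u)$, and the sink does not default. Its assets are*
$$b_i(u)=\bar\Lambda_i\Big(1-\beta_i\sum_{j<i}w_{ij}/\beta_j-\beta_ih_i(u)\Big).\tag{5}$$

### 5.2. Curved Uncertainty Sets

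We need a small circuit with exponentially many local maxima along a curve. The usual frequency doubling for neural networks (cf. Telgarsky (2016)) uses negative weights. We avoid them by carrying two signals that are half a period apart. Define
$$W_{P,a}(t)=-\operatorname{dist}(t,\,a+P\mathbb Z)^2.$$

**Lemma 3.** *With $W=W_{P,a}$ and $W'=W_{P,a+P/2}$, we have*
$$W_{P/2,a}=\Big(W+\frac{P^2}{16}\Big)_++\Big(W'+\frac{P^2}{16}\Big)_+-\frac{P^2}{16},\qquad W_{P/2,\,a+P/4}=\frac{W+W'}2+\frac{P^2}{16}.$$

Thus two gates halve the period of the pair. Over one half-period, the initial pair consists of affine functions of $(t,-t^2)$. The next lemma supplies this parabola.

A *rational semialgebraic body* is a compact convex set with $0$ in its interior, defined by a Boolean combination of polynomial inequalities with rational coefficients.

**Lemma 4.** *Let $U$ be a rational semialgebraic body that is not a polytope. There are affine functions $X,Z$ with real algebraic coefficients such that $Z(0)<0$ and*
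$$\psi(x):=\max\{Z(u):u\in U,\ X(u)=x\}=-x^2+O(|x|^3)$$
*for all $x$ near $0$. For the planar $\ell_p$-ball with rational $p\in(1,\infty)$, both entries of $\nabla Z$ can be taken negative.*

**Theorem 4.** *Fix a rational semialgebraic body $U$ that is not a polytope.*

*(i) It is NP-hard to distinguish optimal value at most $1/4$ from optimal value at least $1/2$ in $\mathrm{WCSR}(U)$, even for acyclic networks with $\hat b>0$.*

*(ii) For acyclic networks with $b(u)\ge0$ throughout $U$, it is NP-hard to decide whether a given bank defaults in some scenario. If one cycle of length two is also allowed, it is NP-hard to compute the worst-case unpaid debt $\sum_i\bar\Lambda_i(1-x_i)$.*

*For the planar $\ell_p$-ball with rational $p\in(1,\infty)$, both parts hold with $Q\ge0$, that is, with two assets and no short positions.*

If the fixed body is a polytope, a constant number of LO problems suffices, so Theorem 4 is a dichotomy. In part (i), net external assets may become negative under stress, as the model of Luo et al. (2021) permits.

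The reduction uses numbers with polynomially many bits, so the hardness is in the weak sense. It shows that, unless P = NP, the pseudo-polynomial bound of Luo et al. (2021) cannot be made polynomial even for systemic risk with $r=2$.

### 5.3. Polyhedral Uncertainty Sets

We call a system of inequalities *simple* if exactly $r$ of them are tight at each vertex. This is the generic case. Boxes and nonnegative integer-budget sets are affinely equivalent to 0/1 polytopes.

**Theorem 5.** *Let $U$ be a polytope given by a simple rational system, or a 0/1 polytope, with at least $2^{n+1}$ vertices. There is a randomized polynomial-time reduction from satisfiability of $n$-variable formulas to exact $\mathrm{WCSR}(U)$, with one-sided error at most $1/2$. Its networks are acyclic and have $b(u)\ge0$ on $U$.*

*Consequently, for such polytopes and under the same hypotheses, Theorem 2(ii) and the case $\epsilon_k=0$ of Theorem 3 hold for WCSR.*

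## 6. Conclusions

Under non-uniform ETH, the scenario count determines which uncertainty polytopes admit an FPTAS or an exact polynomial algorithm with preprocessing. For a fixed rational semialgebraic body, any curvature makes the problem NP-hard, even for financial networks.

Three questions remain. Our reduction loses a polynomial factor in accuracy, so it does not classify constant-accuracy approximation. We do not know whether $\epsilon^3$ can be replaced by $\epsilon$ for extended formulations. Finally, Theorem 5 leaves out general degenerate polytopes.

## Supplement: Proofs

### Proof of Proposition 1

(i) By Carathéodory's theorem, each point of an optimal $V$ can be replaced by at most $r+1$ vertices. The resulting hull lies between $(1-\epsilon)U$ and $U$, and $\varphi$ is convex.

(ii) The vertices have encoding length $\mathrm{poly}(L)$. Hence each is at $\ell_\infty$-distance at least $d=2^{-\mathrm{poly}(L)}$ from the hull of the others (cf. Schrijver (1986), Theorem 10.2).

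Suppose $|V|<N(U,0)$, and write each point of $V$ as a convex combination of vertices. Some vertex $v$ has weight at most $1/2$ in all these combinations. It is therefore at distance at least $d/2$ from $\operatorname{conv}V$. So $(1-\epsilon)v\notin\operatorname{conv}V$ when $\epsilon<d/(2L)$. ∎

### Proof of Lemma 1

Let $v$ minimize $F(u)-(K/\epsilon)y^Tu$ over $U$. By strict concavity, $v$ is a vertex. Comparison with a maximizer of $y^Tu$ gives $(K/\epsilon)(1-y^Tv)\le K$.

Minimality also gives $F(v)-F(u)\le(K/\epsilon)y^T(v-u)$ for all $u\in U$. Hence
$$D(u,v)\le\big((K/\epsilon)y-\nabla F(v)\big)^T(v-u).$$
Average this inequality over the points $u^t$. Since $\sum_tp_t(v-u^t)=\theta v$ and $y^Tv\le1$, condition (1) gives (2). ∎

### Proof of Proposition 2

The cells of each test cover $U$, so $R$ is a reader, and its size is as claimed. Take $F=\sum_i\ln\sigma_i$ and $K=m\lceil\ln((L+2)/\epsilon)\rceil$. The function $F$ is strictly concave because the $a_i$ span $\mathbb R^r$. Condition (1) holds since
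$$-\nabla F(u)^Tu=\sum_ia_i^Tu/\sigma_i(u)\le m/\epsilon.$$
With $\rho_i=\sigma_i(u)/\sigma_i(v)$, we have $D(u,v)=\sum_i(\rho_i-1-\ln\rho_i)$.

*Counting labels.* Choose a maximal set $V$ of sharp vertices such that any two differ by a factor greater than $2$ in some $\sigma_i$. Given $y\in Y$, take $v$ from Lemma 1. By maximality, some $v'\in V$ has $\sigma_i(v')\le2\sigma_i(v)$ for all $i$. By LO duality, $y$ is a convex combination of the $a_i$, so
$$1+\epsilon-y^Tv'\le2(1+\epsilon-y^Tv)\le4\epsilon.$$
Thus $|V|\ge N(U,3\epsilon)$. Consecutive breakpoints have ratio $(1+\gamma)^{8m}<2$, so no two members of $V$ share a label.

*Avoiding breakpoints.* Call $v\in V$ *good* if every $\ln\sigma_i(v)$ is at distance at least $\gamma/3$ from the logarithm of every breakpoint. Since $\ln(1+\gamma)\ge2\gamma/3$, at most one grid point is too close for each $i$. Hence $v$ fails to be good with probability at most $m/(8m)=1/8$. By Markov's inequality, at least half of $V$ is good with probability at least $3/4$.

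*Stability.* Let $v$ be good, with label $\ell$. A point $u$ in a cell $t\ne\ell_i$ of test $i$ has $|\ln\rho_i|\ge\gamma/3$. The function $e^x-1-x$ increases away from $0$ and is at least $x^2/3$ for $|x|\le1$. Thus $D(u,v)\ge\gamma^2/27$.

Applying (2) to the splitting for test $i$ gives $1-p_{i,\ell_i}\le81K\theta/(\gamma^2\epsilon)$. So (3) holds with $\Gamma=81mK/(\gamma^2\epsilon)$. ∎

### Proof of Proposition 3

The true digits of any $u\in U$ satisfy all constraints. So $R$ is a reader, and its size is as claimed. Take $F(u)=-\|u\|_2^2$ and $K=rL^2$. Then (1) holds and $D(u,v)=\|u-v\|_2^2$.

*Counting labels.* Let $V$ be a maximal set of sharp vertices with pairwise $\ell_\infty$-distances greater than $\epsilon$. Every $y\in Y$ has $\|y\|_1\le1$, so Lemma 1 gives $|V|\ge N(U,2\epsilon)\ge N(U,3\epsilon)$. Points with equal labels are within $2LB^{1-q}\le\epsilon$ of each other. Hence the labels in $V$ are distinct.

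*Avoiding breakpoints.* Call $v$ *good* if $\operatorname{dist}(B^kz_j(v),\mathbb Z)\ge\mu$ for all $j$ and $1\le k\le q$. Modulo $1$, the number $B^kz_j(v)$ is uniform on $B^{q-k+1}$ equally spaced points. Since $2\mu B$ is an integer, an open arc of length $2\mu$ contains at most a $2\mu$ fraction of them. So $v$ fails with probability at most $2\mu rq\le1/8$. Again, at least half of $V$ is good with probability at least $3/4$.

*Stability.* Let $v$ be good and let $((1-\theta)v,p)\in R$. Fix $j$, let $d_k^*$ be the digits of $z_j(v)$, and put
$$e_k=\sum_dp_{jk,d}\,|d-d_k^*|,\qquad\zeta=3K\theta/\epsilon.$$
At $v$ and its true digits, $T_{jk}$ has a value in $[d_k^*+\mu,\ d_k^*+1-\mu]$. At the point $(u^d,p^d)$ that the splitting uses in cell $d$, it has a value in $[d,d+1]$. These two values differ by at least $\mu|d-d_k^*|$. Therefore
$$\mu|d-d_k^*|\le B^k\|u^d-v\|_2+\sum_{i<k}B^{k-i}\sum_{d'}p^d_{ji,d'}|d'-d_i^*|.$$
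For $d\ne d_k^*$, apply $x\le\mu/2+x^2/(2\mu)$ to the first term on the right, and absorb $\mu/2$ into half of the left side. The resulting inequality is trivial for $d=d_k^*$. Averaging with weights $p_{jk,d}$ and using (2), we obtain
$$e_k\le\frac{B^{2k}\zeta}{\mu^2}+\frac2\mu\sum_{i<k}B^{k-i}e_i.$$
By induction, $e_k\le2B^{2k}\zeta/\mu^2$. Indeed, the last term is then at most $8B^{2k-1}\zeta/\mu^3=B^{2k}\zeta/\mu^2$.

Finally, $1-p_{jk,d_k^*}\le e_k$. So (3) holds with $\Gamma=6rqKB^{2q}/(\mu^2\epsilon)$, and the bound $B^q\le2LB^2/\epsilon$ completes the proof. ∎

### Proof of Theorem 1

We have $\log(1/\epsilon')\le\mathrm{poly}(L)$ and $\epsilon'\ge\epsilon/6$. The bounds on time, size and $\kappa$ follow from Propositions 2 and 3. Proposition 1(ii) gives $N(U,3\epsilon')\ge N(U,\epsilon)$.

The arcs leaving the source have total capacity $\lambda$, and $\kappa\le1$, so $\varphi\ge0$. For $u\in U$, choose a label with $(u,e_\ell)\in R$. Then $\lambda=1$, $p=e_\ell$, $f=0$ is feasible, so $\varphi(u)\le1$.

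(i) If $\Phi$ is unsatisfiable, the path of $\ell$ ends in REJECT and can carry one unit of flow. Hence $\varphi(u)\le1-\kappa$.

(ii) Fix a satisfying assignment. With probability at least $3/4$, there are at least $2^{n+2}$ stable vertices with distinct labels. Their hash values are uniform and pairwise independent. By Chebyshev's inequality, one of them equals the assignment with conditional probability at least $3/4$.

So with probability at least $9/16$, some stable vertex $v$ has a label $\ell$ whose path ends in ACCEPT. Consider any feasible solution of (4) at $v$. Since $v$ is on the boundary of $U$, we have $\lambda\ge1$. Applying (3) to $(v/\lambda,p/\lambda)$ gives
$$\sum_i(\lambda-p_{i,\ell_i})\le\Gamma(\lambda-1).$$
The nodes on the path of $\ell$ include the source but not REJECT. Every arc leaving this node set is marked $(i,t)$ with $t\ne\ell_i$, and the path reads each test at most $s$ times. Hence $f\le s\Gamma(\lambda-1)$, and so $\lambda-\kappa f\ge1$. ∎

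### Proof of Theorems 2 and 3

The upper bounds follow from Proposition 1(i), with the list of vertices as advice.

For the lower bounds, take $n=\lfloor\log_2N(U_k,\epsilon)\rfloor-3\le L_k$. After duplicate clauses are removed, a $j$-CNF on $n$ variables has size $L_k^{O(j)}$. By Theorem 1, it is decided with bounded error by a constant number of WCLO instances. They have size $L_k^{O(j)}$ and must be solved within $\epsilon^\alpha/L_k^{O(j)}$. The advice consists of $U_k$, $L_k$, $\epsilon'$ and the advice of the WCLO algorithm. For the values of $n$ not used below, run exhaustive search.

Suppose the condition in Theorem 2(i) fails. For every $i$ there is then a pair $(k,\epsilon)$ with $N(U_k,\epsilon)\ge(L_k/\epsilon)^i$. An FPTAS would decide 3-SAT in time $(L_k/\epsilon)^{O(1)}=2^{O(n/i)}$ at the corresponding values of $n$. These values are unbounded, which contradicts non-uniform ETH. Part (ii) is the same argument with $\epsilon=0$ and $N(U_k,0)\ge L_k^i$.

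For Theorem 3, fix $\tau'\in(\max\{\tau,0\},1)$ and the clause length $j$ that non-uniform SETH gives for $\tau'$. Choose $C'$ large enough for this $j$. Along a subsequence, $L_k=N_k^{o(1)}$. The assumed algorithm would then decide $j$-SAT in time at most $2^{\tau'n}$ for infinitely many $n$, a contradiction. ∎

### Proof of Lemma 2

Each gate bank owes $1$ to the sink, which has no liabilities and constant assets $1$. For $j=\nu,\dots,1$, set
$$\Lambda_{ji}=w_{ij}\bar\Lambda_i\beta_i/\beta_j\quad(i>j),\qquad\bar\Lambda_j=1+\sum_{i>j}\Lambda_{ji}.$$
This triangular system has a solution of polynomial size. With the assets (5), the constraint of bank $i$ reads
$$\frac{1-x_i}{\beta_i}\ge h_i(u)+\sum_{j<i}w_{ij}\frac{1-x_j}{\beta_j}.$$
By induction, every feasible $x$ has $1-x_i\ge\beta_ig_i(u)$. Equality is feasible because $0\le\beta_ig_i\le1$. ∎

### Proof of Lemma 3

Let $d=\operatorname{dist}(t,a+P\mathbb Z)\in[0,P/2]$. Then $W=-d^2$ and $W'=-(P/2-d)^2$. One of $d$ and $P/2-d$ is at most $P/4$ and the other is at least $P/4$. This gives the first identity, since $W_{P/2,a}=\max\{W,W'\}$.

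The second follows from $W_{P/2,a+P/4}=-(d-P/4)^2$ and $d^2+(P/2-d)^2=2(d-P/4)^2+P^2/8$. ∎

### Proof of Lemma 4

Klee (1959) proved that a compact convex set of dimension at least two is a polytope if all its planar projections are polygons. So $U$ has a non-polygonal planar projection. Its upper and lower boundary functions are semialgebraic, hence piecewise $C^3$ with finitely many pieces (cf. Bochnak et al. (1998)).

One of these functions has a nonzero second derivative at an interior point of a piece. Translating, subtracting the tangent, and rescaling or reflecting gives real affine functions $X,Z$ with
$$|\psi(x)+x^2|\le C_0|x|^3\qquad(|x|\le\delta)$$
for some $C_0,\delta>0$.

By the Tarski–Seidenberg theorem, the tuples $(X,Z,C_0,\delta)$ with this property form a semialgebraic set defined over $\mathbb Q$. Being nonempty, it contains an algebraic point. The concave function $\psi$ has maximum $0$, so $Z\le0$ on $U$. As $Z$ is nonconstant and $0$ is interior, $Z(0)<0$.

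For the $\ell_p$-ball, let $c_0+c_1x-c_2x^2$ be the second-order Taylor polynomial of $(1-|x-1/2|^p)^{1/p}$ at $0$. The $c_i$ are positive and algebraic. Take $X=u_1+1/2$ and $Z=(-u_2-c_0-c_1X)/c_2$. ∎

### Proof of Theorem 4

We reduce from 3-SAT with three distinct variables per clause, and encode assignments by residues as in Stockmeyer and Meyer (1973). Let $\pi_1,\dots,\pi_n$ be the first $n$ primes and let $T$ be their product. An integer $k$ *encodes* an assignment if $k\bmod\pi_j$ is its $j$-th bit for every $j$. Every assignment is encoded by some $k\in[0,T)$.

*Step 1: a circuit in two variables $(t,z)$.* For each $j$ and $\rho\in\{0,1\}$, let $a=\rho-\pi_j$. Let $P$ be the least number of the form $\pi_j2^i$ that is at least $2(T+\pi_j)$. Then $[0,T]\subseteq[a,a+P/2]$. Let $\bar P$ be the largest of these periods.

For $a'\in\{a,a+P/2\}$, introduce the affine *seed*
$$S_{a'}=z+2a't-a'^2.$$
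Its *ideal value* at $t_0\in\mathbb R$ is $W_{P,a'}(t_0)$. Apply the formulas of Lemma 3 to each pair of seeds until the period is $\pi_j$. Call the first member of the final pair $V_{j\rho}$, and add the gate $I_{j\rho}=(1+4V_{j\rho})_+$.

For each clause and each of its seven satisfying patterns, add the gate $(I+I'+I''-2)_+$ on the three corresponding gates. The output $g_\nu$ is the positive part of
$$(\text{sum of all pattern gates})-(\text{number of clauses})+1.$$
This is a convex circuit of polynomial size. Every gate is nondecreasing in the seeds.

Suppose all seeds take their ideal values at $t_0$, and let $k$ be an integer nearest to $t_0$. Then $V_{j\rho}=W_{\pi_j,\rho}(t_0)$. So $I_{j\rho}$ is at most the indicator of $k\equiv\rho\pmod{\pi_j}$, with equality if $t_0=k$. Consequently:

- all gates are at most $\bar P^2$, and $g_\nu\le1$;
- $g_\nu=0$ if the formula is unsatisfiable;
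- $g_\nu=1$ if $t_0$ is an integer encoding a satisfying assignment.

*Step 2: placing the circuit on $U$.* For $\eta\in(0,1)$ and an integer $M$, put
$$t=MX(u),\qquad z=M^2Z(u)-\eta,\qquad\Psi(t)=M^2\psi(t/M)-\eta.$$
On $U$ we have $z\le\Psi(t)$, and equality is attained for each attainable $t$. If $M$ is at least a sufficiently large constant times $\bar P^3/\eta$, then
$$-t^2-2\eta\le\Psi(t)\le-t^2\qquad(|t|\le8\bar P).$$
For attainable $t$ with $|t|>8\bar P$, concavity and $\Psi(0)=-\eta$ give $\Psi(t)\le-4\bar P|t|$. In particular, $z\le0$ on $U$.

At every $u\in U$, each seed is at most its ideal value at $t_0=t$. Indeed, for $|t|\le8\bar P$ we have $S_{a'}\le-(t-a')^2\le W_{P,a'}(t)$. Otherwise, since $|a'|\le\bar P$,
$$S_{a'}\le-2\bar P|t|\le-P^2/4\le W_{P,a'}(t).$$

Now add $\eta z$ to the affine part of every gate. Then replace each affine part by a rational affine function $h_i(u)$ that is below it on $U$ and differs from it by at most $\eta$, both on $U$ and in each coefficient. This takes polynomial time, because the coefficients of $X$ and $Z$ are fixed algebraic numbers. Both changes can only lower the gates on $U$. So the first two conclusions of Step 1 hold throughout $U$.

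Suppose $k\in[0,T)$ encodes a satisfying assignment, and take $u\in U$ with $t=k$ and $z=\Psi(k)$. The seeds are then within $2\eta$ of their ideal values, and $|\eta z|\le\eta(T^2+2)$. The circuit of Step 1 amplifies such perturbations by at most a factor exponential in a polynomial of the formula size, independently of $M$. So we can fix $\eta$ with polynomially many bits such that $g_\nu(u)\ge1/2$.

*Step 3: the network.* Before rounding, each affine part is a combination of $z$, $t$ and $1$. Its coefficients are independent of $M$, and that of $z$ is at least $\eta$. The term $z$ grows like $M^2$ and $t$ only like $M$. Since $Z(0)<0$, we can make every $h_i(0)$ smaller than any prescribed number of polynomial size, using an $M$ of polynomial size. If $\nabla Z<0$, we likewise make every $\nabla h_i<0$, which gives $Q\ge0$ in (5).

For (i), apply Lemma 2 with $\beta_\nu=1$ and $\beta_i=1/(4\nu\bar P^2)$ for $i<\nu$. These numbers do not depend on $M$, so a large $M$ gives $\hat b>0$. The optimal value is at most $1/4$ for an unsatisfiable formula and at least $1/2$ for a satisfiable one.

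For (ii), choose $\beta_1,\beta_2,\dots$ successively, as the largest powers of $1/2$ with $\beta_i\le\bar P^{-2}$ and
$$\beta_i\Big(\sum_{j<i}w_{ij}/\beta_j+\bar h\Big)\le1,\tag{6}$$
where $\bar h$ is an explicit bound for all $|h_i|$ on $U$. By (5), $b(u)\ge0$ on $U$. Bank $\nu$ defaults in some scenario exactly when the formula is satisfiable.

Finally, add a bank $\nu+1$ with no external assets, and let it and bank $\nu$ owe each other $H_0$. The new bank's constraint is $x_{\nu+1}\le x_\nu$. The left side of bank $\nu$'s constraint increases by $H_0(x_\nu-x_{\nu+1})\ge0$. So the greatest feasible vector is the old one, extended by $x_{\nu+1}=x_\nu$.

The unpaid debt therefore increases by $2H_0\beta_\nu g_\nu(u)$. Taking $H_0\beta_\nu$ larger than the total debt of the old network separates the two cases. ∎

### Proof of Theorem 5

We first obtain binary labels together with their complements. For a 0/1 polytope, use the affine functions $u_i$ and $1-u_i$.

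For a simple system with slacks $s_i$, choose $M$ of polynomial size so that every positive slack at a vertex is at least $1/M$. Use the two layers of gates
$$\chi_i=(1-Ms_i)_+,\qquad\bar\chi_i=\Big(\sum_{j\ne i}\chi_j-(r-1)\Big)_+.$$
At a vertex, $\chi_i$ indicates whether inequality $i$ is tight, and $\bar\chi_i=1-\chi_i$. In both cases distinct vertices have distinct labels.

Hash these labels and build the diagram as in Algorithm 1. Insert dummy nodes so that all paths from the source to a terminal have the same length. Give each arc the gate $(o+\chi-1)_+$. Here $\chi$ is the label bit or complement that the arc requires, and $o$ is the sum of the gates entering its tail, with $o=1$ at the source. The output gate is the sum of the gates entering ACCEPT.

At a vertex of $U$, exactly one arc gate at each depth equals $1$, and the others vanish. The sums $\sum_i\chi_i$ and $\sum_i\bar\chi_i$ are also the same at all vertices. By convexity, all gates are at most $1$ on $U$.

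Apply Lemma 2 with numbers $\beta_i\le1$ that are constant on each layer and satisfy (6). The assets are then nonnegative on $U$. The loss at a vertex with label $\ell$ is a known constant plus $\beta_\nu\Phi(H(\ell))$.

The loss is convex, so its maximum is attained at a vertex. That maximum equals the constant if $\Phi$ is unsatisfiable. Otherwise, by Chebyshev's inequality, some label hashes to a fixed satisfying assignment with probability at least $1/2$, and the maximum is larger. The last assertion follows as in the proof of Theorems 2 and 3. ∎
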